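# Learning a Safe Value Function Can Be Exponentially Harder Than Storing the MPC Law: Lower Bounds for Nonlinear Systems with a Linear MPC Controller

Claude

*Autonomous unpublished manuscript*

## Abstract

Model predictive control (MPC) can be made cheap to run by learning its value function offline and minimizing a one-step cost online. Chatzikiriakos et al. (2024) use soft constraints to obtain a locally Lipschitz value function and a safety guarantee for this controller. We show that this route can be exponentially more expensive than storing the MPC law.

For every even $b\ge2$ we construct one smooth system with three states, one input and Lipschitz constant at most $b+O(1)$ that meets their design assumptions. On the feasible set of the tightened problem, its MPC law is the same linear feedback for every horizon $N\ge2$. Yet every function whose one-step controller is safe from this set needs $\Omega(b^{N-3}/N)$ convex pieces, whether or not it approximates the value function. ReLU networks of polynomial width need depth $\Omega(N/\log N)$, and depth $N$ suffices. For a horizon-dependent family of $n$-state systems with a common linear MPC law, any parametrization of safe functions needs at least $b^{(n-2)(N-3)}/N$ bits. All bounds are unconditional.

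## 1 Introduction

MPC enforces state and input constraints by solving an optimal control problem at each time step. When this is too slow for the available hardware, one can learn either the control law or the value function offline. In the second case, the learned function $\tilde V$ is used in the controller

$$\tilde u(x)\in\arg\min_{u\in\mathcal U}\ \ell(x,u)+\tilde V(f(x,u)).\tag{1}$$

Chatzikiriakos et al. (2024) give a reason to prefer (1). A nonlinear MPC law can be discontinuous, whereas the value function of their soft constrained problem is locally Lipschitz. They also prove that a sufficiently accurate approximation makes (1) safe.

Their analysis does not say how large $\tilde V$ must be. For $L$-Lipschitz dynamics with $n$ states, their arguments lead to a Lipschitz constant of order $L^N$ and a table of order $L^{nN}$ entries, up to polynomial factors. One might hope to do much better, since (1) only needs $\tilde V$ to rank successor states correctly. A different penalty or training loss could yield a far simpler function, at least when the MPC law is simple.

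*Contributions:* We show that no such improvement holds in general, even if the MPC law is linear. For one smooth three-state system, independent of $N$, we prove the following.

- Every safe $\tilde V$ has exponentially many oscillations and an exponentially large Lipschitz constant. With too few oscillations, the controller fails on a fraction of an explicit set of feasible states that is at least inverse logarithmic in their number (Theorem 1).
- The least width of a safe ReLU network of fixed depth $D$ is $b^{\Theta(N/D)}$ (Theorem 2).
- With an online lookahead of $M\le N-2$ steps, $\tilde V$ still needs more than $b^{N-M-2}/(32N^3)$ convex pieces (Theorem 3).

For a family of systems depending on $N$, we also prove a memory bound for arbitrary approximators. It shows that the exponent $nN$ cannot be lowered below $(n-2)(N-3)$ (Theorem 4).

*Related work:* Policy approximation with guarantees is studied by Hertneck et al. (2018), and Li and You (2026) give sufficient network sizes for linear MPC laws. Turan et al. (2023) learn a convex cost-to-go for a one-step controller.

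The closest lower bounds come from reinforcement learning. Dong et al. (2019) use a doubling map to show that near-optimal policies, and therefore $Q$-functions inducing them, can need exponentially many pieces. They also show that lookahead reduces this number. Their lower bound rests on the policy being complicated. Feng and Zhong (2023) give problems of growing dimension with a simple model and policy but a P-complete optimal value function. That result concerns the optimal value itself, and its consequence for networks assumes a separation of complexity classes. Here the policy is linear, the dimension is fixed, no such assumption is made, and the bounds cover every function that yields safety.

Quantifying over all functions that guide a greedy search is the idea behind correlation complexity in planning (Seipp et al., 2016; Dold and Helmert, 2024). Ahmadi and Jungers (2015) bound the complexity of Lyapunov functions for switched systems.

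We borrow several tools. Folding maps and region counting come from Montúfar et al. (2014) and Telgarsky (2016). Lemma 2 adapts the path-counting bound for bisecting de Bruijn graphs (Leighton, 1992); see Alon and Feldheim (2014) for related results on sliding windows. Theorem 4 combines bump packings (Kolmogorov and Tikhomirov, 1959) with the rotation classes used in decycling those graphs (Mykkeltveit, 1972).

**Outline:** Section 2 recalls the framework. Section 3 constructs the systems, Section 4 proves the lower bounds, and Section 5 gives an example and discusses limitations.

**Definitions:** $\|\cdot\|$ is the Euclidean norm, $[y]_1$ is the first entry of $y$, and $F^j$ is the $j$-th iterate of $F$. Smooth means $C^\infty$. The letter $C$ denotes positive constants depending only on the state dimension.

## 2 Problem Formulation and MPC Background

Let $x^+=f(x,u)$ with $f(0,0)=0$, and let

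$$\mathcal X=[-1,1]^n=\{x\mid H_xx\le\mathbf 1\},\qquad \mathcal U=[-1,1],\qquad \ell(x,u)=\|x\|^2+u^2 .$$

Fix a tightening $\eta\in(0,1/2]$. The *hard constrained problem* is

$$\min_{u_i\in\mathcal U}\ J=\sum_{i=0}^{N-1}\ell(x_i,u_i)+V_{\rm f}(x_N)\quad\text{s.t.}\quad x_i\in(1-\eta)\mathcal X\ \ (i<N),\quad x_N\in\bar{\mathcal X}_{\rm f},\tag{2}$$

where $x_0=x$ and $x_{i+1}=f(x_i,u_i)$. Its feasible set is $\mathcal X_N^\eta$. The *soft constrained problem* also optimizes over slacks $\xi_i\ge0$ and a scaling $\alpha\in[0,1]$:

$$\begin{aligned}V^{*,\rm s}(x)=\min\ &J+\rho\|\xi_N\|_1+\rho\sum_{i=0}^{N-1}\|\xi_i+\xi_N\|_1\\ \text{s.t. }&H_xx_i\le(1-\eta)\mathbf 1+\xi_i+\xi_N\quad(i<N),\\ &x_N\in\alpha\mathcal X_{\rm f}\subseteq\{x\mid H_xx\le(1-\eta)\mathbf 1+\xi_N\}.\end{aligned}\tag{3}$$

We use the following special case of the constraint satisfaction theorem of Chatzikiriakos et al. (2024, Section 4.2). Suppose that:

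- **(A1)** The terminal sets are ellipsoids centered at the origin with $\bar{\mathcal X}_{\rm f}\subset\mathcal X_{\rm f}\cap(1-\eta)\mathcal X$. Some feedback with values in $\mathcal U$ keeps $\bar{\mathcal X}_{\rm f}$ and every $\alpha\mathcal X_{\rm f}$ invariant and decreases $V_{\rm f}$ by at least $\ell$.
- **(A2)** Problem (3) is feasible at every state.
- **(A3)** $\ell(x,0)>2\hat\varepsilon$ on $\mathcal X\setminus\mathcal X_N^\eta$, and $\rho\eta\ge V_{\max}+4\hat\varepsilon$, where $V_{\max}$ bounds $V^{*,\rm s}$ on $\mathcal X_N^\eta$.

If $|\tilde V-V^{*,\rm s}|\le\hat\varepsilon$, then (1) keeps every trajectory starting in $\mathcal X_N^\eta$ inside $\mathcal X$.

Our lower bounds assume only a weak form of this conclusion.

**Definition 1.** Let $\tilde V:\mathbb R^n\to\mathbb R$ be bounded on bounded sets. A trajectory is *greedy* if each input attains the infimum in (1) to within $1/256$. The function $\tilde V$ *fails at* $x$ if every greedy trajectory from $x$ leaves $\mathcal X$. It is *safe* if it fails at no state of $\mathcal X_N^\eta$.

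The lower bounds thus allow inexact minimization and the most favorable tie-breaking. The functions in our upper bounds are safe under every choice of exact minimizers.

## 3 A class of nonlinear systems with a linear MPC law

The state is $x=(y,t,z)\in\mathbb R^d\times\mathbb R\times\mathbb R$, so $n=d+2$. The input either advances $y$ by a map $F$ or stalls it. Meanwhile a clock $t$ runs until $y$ comes close to the origin. The state $z$ rules out all other inputs.

Let $G=[-\frac1{16},\frac1{16}]$, $S=[-\frac38,-\frac14]$ and $\phi(t)=4t^2+\frac1{16}$. The function $\phi$ increases with $|t|$, and $\phi(t)-|t|=(2|t|-\frac14)^2\ge0$. Fix smooth functions with bounded derivatives as follows.

- $a:\mathbb R\to[-2,2]$ satisfies $a(v)=16v$ on $G$, $a(v)=-16v-5$ on $S$, and $|a|>1$ elsewhere.
- $\theta_G,\theta_S:\mathbb R\to[0,1]$ equal $1$ on $G$ and $S$, respectively, and have disjoint supports in $(-\frac12,\frac12)$.
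- $\psi:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,\frac18]$ and $1$ on $[\frac14,\infty)$.
- $\zeta:\mathbb R^{d+1}\to[0,1]$ equals $1$ on $[-1,1]^{d+1}$ and is supported in $[-2,2]^{d+1}$.

Let $F:\mathbb R^d\to[0,\frac12]^d$ be any smooth Lipschitz map that vanishes for $\|y\|\le\frac18$. With $v=u-[y]_1$, the system is

$$\begin{pmatrix}y^+\\t^+\end{pmatrix}=\zeta(y,t)\left[\theta_G(v)\begin{pmatrix}F(y)\\\psi([y]_1)\phi(t)\end{pmatrix}+\theta_S(v)\begin{pmatrix}y\\\phi(t)\end{pmatrix}\right],\qquad z^+=a(v).\tag{4}$$

The map $f$ is smooth, does not depend on $z$, and takes values in $\mathcal B=[-17,17]^n$. It has a Lipschitz constant $L$ with $1\le L\le\operatorname{Lip}(F)+C$.

Since $|z^+|\le1$ forces $v\in G\cup S$, every step within $\mathcal X$ is of one of two kinds:

$$\textit{go: }(y^+,t^+)=\big(F(y),\psi([y]_1)\phi(t)\big),\qquad\textit{stall: }(y^+,t^+)=\big(y,\phi(t)\big).$$

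We choose $V_{\rm f}(x)=400(\|y\|^2+t^2)+z^2$ and $\bar{\mathcal X}_{\rm f}=\{V_{\rm f}\le\frac14\}$. The set $\mathcal X_{\rm f}$ is a sublevel set of $V_{\rm f}$ with $\mathcal B$ in its interior. Finally, $\rho=((n+2)N+1)/\eta$.

**Proposition 1.** *Let $N\ge2$ and $x\in\mathcal X_N^\eta$. For system (4), every optimal solution of (2) or (3) has first input*

$$\pi(x)=\tfrac{256}{257}[y]_1 .$$

The reason is that stalling never helps, whatever $F$ is. The proof is in Appendix A.1. The next result, proved in Appendix A.2, confirms that the framework applies and makes its cost explicit.

**Proposition 2.** *For system (4) and $N\ge2$, conditions (A1)–(A3) hold with $\hat\varepsilon=10^{-4}$. The function $V^{*,\rm s}$ is safe and has Lipschitz constant at most $CN^2L^N/\eta$ on $\mathcal B$. A safe grid interpolant can be stored in $\operatorname{poly}(N/\eta)L^{nN}$ bits, where the polynomial depends only on $n$.*

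## 4 Lower bounds for value function-based control

The controller (1) sees the effect of an input only through the successor state. In (4), the same state can be reached by going from one place or by stalling at another. Hence $\tilde V$ cannot simply penalize stalling. It has to decrease along $F$.

To make this precise, let $N\ge3$, $I=[\frac14,\frac38]$ and

$$\mathcal T_N=\{t>\tfrac18\mid\phi^{N-1}(t)\le\tfrac12,\ \phi^N(t)>1\}.$$

This interval is nonempty, because $\phi$ is an increasing bijection of $(\frac18,\infty)$ and $\phi(\frac12)>1$. We call $(y,t,z)$ *critical* if

$$y,F(y),\dots,F^{N-2}(y)\in I^d,\qquad F^{N-1}(y)=0,\qquad t\in\mathcal T_N,\qquad|z|\le\tfrac12 .$$

For $t\in\mathcal T_N$, define $h_t(y)=\inf_{|z|\le1}\tilde V(y,\phi(t),z)$.

**Lemma 1.** *Every critical state $x=(y,t,z)$ lies in $\mathcal X_N^\eta$. If $\tilde V$ does not fail at $x$, then*

$$h_t(F(y))\le h_t(y)-\tfrac1{64}.\tag{5}$$

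*Proof.* Under $\pi$, all steps are go steps. The clock satisfies $t_j=\phi^j(t)\le\frac12$ for $j\le N-1$, and $|z_j|\le\frac1{16}$ for $j\ge1$. Since $y_{N-1}=0$, we get $x_N=0$. Thus $x\in\mathcal X_N^\eta$.

Suppose that a trajectory from $x$ stays in $\mathcal X$ and begins with a stall. Then $y_j\in I^d$ for all $j\le N-1$, so $t_N=\phi^N(t)>1$, a contradiction. If $\tilde V$ does not fail at $x$, some go input is therefore optimal in (1) to within $1/256$.

Since $[y]_1\in I$, go inputs satisfy $u\ge\frac3{16}$. Stall inputs satisfy $|u|\le\frac2{16}$ and reach every state $(y,\phi(t),z')$ with $|z'|\le1$. Hence

$$\tfrac9{256}+h_t(F(y))\le\tfrac4{256}+h_t(y)+\tfrac1{256}.\qquad\blacksquare$$

### 4.1 Oscillation and Lipschitz constant

Let $b\ge2$ be even and $\lambda\ge b+6$. Choose a smooth zigzag $T:\mathbb R\to[0,\frac12]$ with $|T'|\le\lambda$ and two properties.

- $T$ vanishes outside the interior of $I$ and on $E=[\frac14,\frac14+\frac{\lambda-b-5}{8\lambda}]$.
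- $T^{-1}(I)$ consists of $b$ disjoint closed intervals, each mapped affinely onto $I$ with slope $\pm\lambda$.

Such a map exists. In units of $1/(8\lambda)$, the set $I\setminus E$ has length $b+5$. Rising from $0$ to $\frac14$ and returning takes four units, and the crossings of $I$ take $b$. One unit remains for rounding the corners at values outside $I$.

Let $g_1,\dots,g_b:I\to I$ be the inverse branches. For a word $w=w_1\dots w_k$ over $\{1,\dots,b\}$, put $g_w=g_{w_1}\circ\dots\circ g_{w_k}$. The *cells of level $k$* are the $b^k$ disjoint intervals $I_w=g_w(I)$. Note that $T\circ g_w=g_{w_2\dots w_k}$.

Let $\Sigma_b$ be system (4) with $d=1$, $\lambda=b+6$ and $F=T$. It does not depend on $N$ or $\eta$, and $L\le b+C$. The states

$$(g_w(e),t,z),\qquad w\in\{1,\dots,b\}^{N-2},\tag{6}$$

are critical for all $e\in E$, $t\in\mathcal T_N$ and $|z|\le\frac12$.

We measure the complexity of $\tilde V$ by $\beta(\tilde V)$, the supremum over $|t|\le1$ and $c\in\mathbb R$ of the number of connected components of

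$$\{(y,z)\in[-1,1]^2\mid\tilde V(y,t,z)<c\}.$$

We say that $\tilde V$ has *$K$ convex pieces* if $\mathcal X$ is a union of $K$ convex sets on each of which $\tilde V$ is convex. In that case $\beta(\tilde V)\le K$. The same bound holds for a minimum of $K$ convex functions.

The next lemma says that a function with few oscillations cannot keep decreasing along $T$.

**Lemma 2.** *Let $k=N-2\ge1$ and $e\in I$. Let $h:I\to\mathbb R\cup\{\infty\}$ be finite on the cells of level $k-1$. Suppose that each set $\{h<c\}$ is a union of at most $\beta$ intervals, where $1\le\beta\le b^{k-1}/(32N)$. Then*

$$h(T(g_w(e)))\ge h(g_w(e))$$

*for at least a fraction $1/(16\lceil\log_b(8\beta)\rceil)$ of the words of length $k$.*

The proof is in Appendix A.3. Together with Lemma 1, it gives the main result.

**Theorem 1.** *Consider $\Sigma_b$ with $N\ge3$.*

1. *If $\beta=\beta(\tilde V)\le b^{N-3}/(32N)$, then for every choice of $e,t,z$ in (6), the function $\tilde V$ fails at a fraction at least $1/(16\lceil\log_b(8\beta)\rceil)$ of these states. In particular, every safe $\tilde V$ satisfies*
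$$\beta(\tilde V)>\frac{b^{N-3}}{32N}.$$
2. *Every safe $\tilde V$ has Lipschitz constant at least $(b+6)^{N-3}/8$ on $\mathcal X$.*

*Proof.* The set $\{y\in[-1,1]\mid h_t(y)<c\}$ is the projection of a planar set with at most $\beta$ components. Its intersection with $I$ is thus a union of at most $\beta$ intervals. By Lemma 2, inequality (5) is violated for the stated fraction of words, and Lemma 1 gives the first claim.

For the second claim, take $y=g_w(e)$ with $w=1\dots1$. The points $y$ and $T(y)$ lie in a common cell of level $N-3$, so $|y-T(y)|\le\lambda^{-(N-3)}/8$. Any Lipschitz constant of $\tilde V$ is also one of $h_t$, and (5) gives the bound. ∎

Since $b+6\ge L-C$, the least Lipschitz constant of a safe function lies between $(L-C)^{N-3}/8$ and $CN^2L^N/\eta$ for large $b$. The growth rate obtained from soft constraints is therefore optimal up to an additive constant in the base.

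### 4.2 Network size and online lookahead

**Theorem 2.** *Consider $\Sigma_b$ with $N\ge3$. Every safe ReLU network with $D$ hidden layers of width $p$ satisfies*

$$(p+1)^{2D}>\frac{b^{N-3}}{32N}.$$

*Conversely, for every $D\ge1$ there is a safe network with $p\le Cb^{\lceil N/D\rceil}$.*

*Proof.* Restrict the network to a plane of constant $t$. On a convex region where all earlier layers are affine, the next layer introduces at most $p$ lines. These create at most $1+p(p+1)/2\le(p+1)^2$ convex regions. Hence $\beta(\tilde V)\le(p+1)^{2D}$, and Theorem 1 applies. The converse is constructed in Appendix A.4. ∎

A safe network of polynomial width thus has depth $\Omega(N/\log N)$. Evaluating it takes nearly as many sequential operations as simulating the whole prediction horizon.

A natural remedy is to keep a short horizon online. The *$M$-step controller* minimizes

$$\sum_{i=0}^{M-1}\ell(x_i,u_i)+\tilde V(x_M)\quad\text{s.t.}\quad u_i\in\mathcal U,\quad x_1,\dots,x_M\in\mathcal X,$$

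to within $1/256$ and applies the first input. We call it safe if, from each state in $\mathcal X_N^\eta$, it has a closed-loop trajectory along which this problem remains feasible.

**Theorem 3.** *Consider $\Sigma_b$ and $1\le M\le N-2$. If $\tilde V$ has $K$ convex pieces and the $M$-step controller is safe, then*

$$K>\frac{b^{N-M-2}}{32N^3}.$$

*Proof.* Let $W(x_1)$ be the infimum of the cost of the remaining $M-1$ steps, including $\tilde V(x_M)$, with $W=\infty$ if the constraints cannot be met. The first input is greedy for $W$.

Fix $t\in\mathcal T_N$. Put $h(y)=\inf_{|z|\le1}W(y,\phi(t),z)$ on the cells of level $M-1$, and $h=\infty$ elsewhere. From these cells, the remaining steps keep $y$ in $I$. The clock then follows a fixed sequence bounded by $\frac12$, so $h$ is finite there. The proof of Lemma 1 gives (5) for $h$ at all states (6).

Fix a cell of level $M-1$, a sequence of go and stall steps, and a convex piece required to contain $x_M$. The trajectory is then affine in $y$, $z$ and the inputs, and both the cost and its domain are convex. Each such choice contributes at most one interval to $\{h<c\}$.

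Only $M^2$ sequences need to be considered. In every remaining step except the last, $u_i$ affects only $u_i^2+z_{i+1}^2$ once the kind of step is fixed. Apart from the fixed clock terms, the minimized cost of that step depends only on its kind and the current $y$. All stalls among these steps can therefore be moved to the visited point where stalling is cheapest. Such a sequence is determined by the position and number of these stalls and the kind of the last step.

Thus $\{h<c\}$ is a union of at most $M^2b^{M-1}K$ intervals. By Lemma 2, this number exceeds $b^{N-3}/(32N)$. ∎

### 4.3 Memory of arbitrary function approximators

Depth helps for $\Sigma_b$ because $T$ is simple to iterate. Over the whole class (4), no architecture avoids exponential size.

**Theorem 4.** *Let $n\ge3$, $N\ge4$, and let $b\ge2$ be even. There are $2^B$ systems of the form (4), with $L\le Cb$ and*

$$B\ge\frac{b^{(n-2)(N-3)}}{N},$$

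*such that no function is safe for two of them. Each has the MPC law $\pi$ on its set $\mathcal X_N^\eta$.*

*Proof.* Take $\lambda=2b+10$, so that $E=[\frac14,\frac5{16}]$. Let $F_0$ apply $T$ to each of the $d=n-2$ coordinates. Its inverse branches on $I^d$ are indexed by $b^d$ letters, and we define $g_w$ and cells as before. Put $m=N-3$. For each word $w$ of length $m$, set

$$q_w^\pm=g_w\big((\tfrac9{32}\pm\tfrac1{64})\mathbf 1\big),\qquad rw=w_2\dots w_mw_1 .$$

The rotation $r$ has $B\ge b^{dm}/m$ orbits. Choose signs $\sigma_w$ that are constant on each orbit.

Let $\gamma:\mathbb R^d\to[0,1]$ be a smooth bump with $\gamma(0)=1$, supported in the ball of radius $1/128$. Define

$$F_\sigma(y)=F_0(y)+\sum_w\gamma\big(\lambda^m(y-q_w^{\sigma_w})\big)\big(q_{rw}^{-\sigma_w}-F_0(y)\big).$$

The bump indexed by $w$ is supported in $g_w(E^d)$ and vanishes at $q_w^{-\sigma_w}$. The supports are disjoint, so $F_\sigma$ is admissible in (4).

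On the support of this bump, $F_0(y)$ and $q_{rw}^{-\sigma_w}$ both lie in the cell of $w_2\dots w_m$, which has diameter at most $C\lambda^{1-m}$. Hence $\operatorname{Lip}(F_\sigma)\le C\lambda$, and $L\le Cb$.

By construction, $F_\sigma$ sends $q_w^{\sigma_w}$ to $q=q_{rw}^{-\sigma_w}$, which lies outside all supports. The later $F_0$-iterates of $q$ also avoid the supports, because $F_0^m$ sends those iterates to $0$ and the supports into $E^d$. So $(q_w^{\sigma_w},t,0)$ is critical for $F_\sigma$ whenever $t\in\mathcal T_N$.

Fix such a $t$. If $\tilde V$ is safe for $F_\sigma$, Lemma 1 gives $h_t(q_w^{\sigma_w})>h_t(q_{rw}^{-\sigma_w})$. Summing over an orbit $O$ with sign $\sigma_O$ yields

$$\sigma_O\sum_{w\in O}\big(h_t(q_w^+)-h_t(q_w^-)\big)>0 .$$

The sum depends on $\tilde V$ but not on $\sigma$. A safe function therefore determines all $B$ signs. The statement about the MPC law is Proposition 1. ∎

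Consequently, any parametrized class that contains a safe function for each of these systems has at least $2^B$ members, and its parameters occupy at least $B$ bits. The same holds for the training data of a deterministic learner that sees only those data. Writing $L=Cb$, the worst-case memory lies between $(L/C)^{(n-2)(N-3)}/N$ and $\operatorname{poly}(N/\eta)L^{nN}$.

## 5 Example and Limitations

Chatzikiriakos et al. (2024) use $N=50$ and $\eta=0.3$ in their numerical example. Their approximator is $\tilde V_{\rm p}+\max(0,\hat V_\xi)$, where both networks have two hidden layers of $1024$ ReLUs. Counting regions as in Theorem 2 gives $\beta\le2\cdot2049^4<3.6\cdot10^{13}$.

Apply this architecture to $\Sigma_4$ with the same $N$ and $\eta$. The threshold in Theorem 1 exceeds $10^{25}$, and $\lceil\log_4(8\beta)\rceil\le25$. For every choice of weights, the controller therefore violates the constraints from at least one in $400$ of the states (6). The exact MPC law needs one multiplication.

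For fixed $b$, the states (6) occupy an exponentially small volume. If the system may vary with the horizon, this need not be so. For even $b\in\{N,N+1\}$ and large $N$, every continuous $\tilde V$ with polynomially many convex pieces fails on a set of volume $\Omega(N^{-3})$ (Appendix B).

These are worst-case results, and they are consistent with the existing safety guarantee. The systems are designed for the purpose, are not control-affine, and depend sensitively on the initial state. In Theorem 4, the models themselves take $B$ bits to specify, although the MPC law does not use this information. The bounds do not apply to learned functions of both state and input, since minimizing $(u-\pi(x))^2$ recovers the MPC law. We do not close the gap between $n-2$ and $n$ in the memory exponent, or determine the optimal dependence on $\eta$.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

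Call a trajectory $x_0=x,\dots,x_N$ *clean* if it lies in $\mathcal X$ and $V_{\rm f}(x_N)\le1$. Every feasible trajectory of (2) is clean. It is also feasible for (3) with zero slack, since $\bar{\mathcal X}_{\rm f}\subset[-\frac12,\frac12]^n$. Hence $V^{*,\rm s}(x)\le(n+2)N<\rho\eta$.

Every optimal trajectory of (3) is clean as well. If $V_{\rm f}(x_N)>1$, then $\alpha\mathcal X_{\rm f}$ contains a point with $z>1$, so the penalty exceeds $\rho\eta$. The same happens if $x_i\notin\mathcal X$ for some $i<N$. Finally, $V_{\rm f}(x_N)\le1$ implies $x_N\in\mathcal X$.

Let $\bar x_j$ be the trajectory under $\pi$. Consider a clean trajectory with go steps at times $i_0<\dots<i_{m-1}$, and put $i_m=N$. A stall preserves $y$ and does not decrease $|t|$, and $\phi$ increases with $|t|$. Induction gives

$$\bar y_j=y_{i_j},\qquad|\bar t_j|\le|t_{i_j}|\qquad(0\le j\le m).\tag{7}$$

In particular $\|\bar y_m\|\le\frac1{20}$, so $\bar y_j=0$ and $\bar t_j=0$ for $j>m$. Moreover, $|\bar z_j|\le\frac1{16}$ for $j\ge1$. Applying (7) to a feasible trajectory of (2) shows that $\bar x_j\in(1-\eta)\mathcal X$ for all $j$.

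Regroup the cost as

$$J=z_0^2+\sum_{i=0}^{N-1}\big(\|y_i\|^2+t_i^2+u_i^2+z_{i+1}^2\big)+400\big(\|y_N\|^2+t_N^2\big).$$

In a go step,

$$u_i^2+z_{i+1}^2=\tfrac{256}{257}[y_i]_1^2+257\big(u_i-\pi(x_i)\big)^2.\tag{8}$$

Suppose that an optimal trajectory has $m<N$. By (7) and (8), its go steps cost at least as much as the first $m$ steps of $\bar x$. The remaining cost of $\bar x$ is at most $2\|\bar y_m\|^2+\bar t_m^2$, which is bounded by the last term of $J$. Each stall has positive cost, because $u_i\ne[y_i]_1$.

Thus $\bar x$ is strictly cheaper. It ends at $(0,0,\bar z_N)\in\bar{\mathcal X}_{\rm f}$, so it is feasible for both problems without slack. This contradicts optimality.

All steps of an optimal trajectory are therefore go steps. Replacing $u_0$ by $\pi(x)$ changes only $z_1$, to a value within the tightened constraints. Since $N\ge2$, feasibility is preserved with the same slacks. By (8), the cost strictly decreases unless $u_0=\pi(x)$. ∎

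### A.2 Proof of Proposition 2

If $\|y\|\le\frac18$, apply $\pi$. Then $y^+=0$ and $t^+=0$, and (8) gives

$$V_{\rm f}(x^+)+\ell(x,u)\le\|x\|^2+\|y\|^2\le V_{\rm f}(x).$$

Otherwise choose $u\in\{-1,1\}$ with $|u-[y]_1|\ge1$. Again $y^+=0$ and $t^+=0$. Since $399/64>5$,

$$V_{\rm f}(x^+)+\ell(x,u)\le\|x\|^2+5\le V_{\rm f}(x).$$

All sublevel sets of $V_{\rm f}$ are thus invariant, which proves (A1).

Every successor state lies in the interior of $\mathcal X_{\rm f}$. This gives (A2) and shows that $\alpha\le1$ never restricts the inputs. The set $\mathcal X_N^\eta$ contains $\bar{\mathcal X}_{\rm f}$, and hence the ball of radius $1/40$. So (A3) holds with $V_{\max}=(n+2)N$ and $\hat\varepsilon=10^{-4}$.

For the Lipschitz constant, we eliminate the slacks as in Chatzikiriakos et al. (2024). The smallest admissible $\xi_N$ is

$$s(x_N)=\max\{0,\ \sqrt{V_{\rm f}(x_N)}\,\nu-(1-\eta)\mathbf 1\},$$

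where $\nu$ lists the maxima of the entries of $H_xx$ over $\{V_{\rm f}\le1\}$. For fixed inputs, the minimized objective is

$$J+\rho\|s(x_N)\|_1+\rho\sum_{i=0}^{N-1}\big\|\max\{s(x_N),\,H_xx_i-(1-\eta)\mathbf 1\}\big\|_1 .$$

For $x\in\mathcal B$, each $x_i$ lies in $\mathcal B$ and is $L^i$-Lipschitz in $x$. The objective is therefore $C\rho NL^N$-Lipschitz, uniformly in the inputs, and so is its minimum.

Interpolate on a simplicial grid of mesh $\eta/(CN^2L^N)$, storing $O(\log(N/\eta))$ bits per value. This gives error at most $\hat\varepsilon$ on $\mathcal B$. The controller never evaluates $\tilde V$ outside $\mathcal B$, so the theorem quoted in Section 2 gives safety. ∎

### A.3 Proof of Lemma 2

Let $j=\lceil\log_b(8\beta)\rceil$, so that $1\le j\le k-1$. Draw independent uniform letters $\omega_1,\omega_2,\dots$ and put $Y_i=g_{\omega_{i+1}\dots\omega_{i+k}}(e)$. The fraction to be bounded is $\mu=\Pr[h(T(Y_i))\ge h(Y_i)]$, which does not depend on $i$.

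Let $c$ be a median of $h(Y_0)$, and set $A=\{h\le c\}$ and $A'=\{h<c\}$. Then $\Pr[Y_i\in A]\ge\frac12$ and $\Pr[Y_i\notin A']\ge\frac12$.

The set $A$ is also a union of at most $\beta$ intervals. Otherwise, $\beta+1$ of its points would be separated by points with $h>c$, and $\{h<c'\}$ would have too many components for $c'$ slightly above $c$.

Say that a set *cuts* a cell if the cell meets both the set and its complement. A union of $\beta$ intervals cuts at most $2\beta$ cells of any one level. Since $Y_0\in I_{\omega_1\dots\omega_j}$,

$$\Pr[I_{\omega_1\dots\omega_j}\subseteq A]\ge\tfrac12-2\beta b^{-j}\ge\tfrac14 .$$

This event is independent of $Y_j$. Hence, with probability at least $\frac18$, both $Y_0\in A$ and $Y_j\notin A'$.

When this happens, take the least $i\ge0$ with $Y_{i+1}\notin A'$. Then $i<j$ and $Y_i\in A$. There are two cases.

- If $T(Y_i)\notin A'$, then $h(T(Y_i))\ge c\ge h(Y_i)$.
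- If $T(Y_i)\in A'$, then $A'$ cuts $I_{\omega_{i+2}\dots\omega_{i+k}}$, which contains both $T(Y_i)$ and $Y_{i+1}$.

For each fixed $i$, this cell is uniformly distributed among the $b^{k-1}$ cells of its level. A union bound over $i<j$ gives $\frac18\le j(\mu+2\beta b^{1-k})$. Therefore

$$\mu\ge\frac1{8j}-\frac1{16N}\ge\frac1{16j}.\qquad\blacksquare$$

### A.4 Proof of the upper bound in Theorem 2

Let $\chi(y)$ be the distance from $y$ to $\mathbb R\setminus I$. Since $T$ vanishes outside $I$, we have $0\le T\le\lambda\chi$. With $s=\lceil N/D\rceil$, define

$$P(y)=|y|+\lambda\sum_{j=0}^{sD-1}\chi(T^j(y)),\qquad\tilde V(x)=2P(y)+\Lambda|z|,\qquad\Lambda=1+2\max_{[-1,1]}P .$$

*Safety.* Start in $\mathcal X_N^\eta$. As long as only go steps are taken, $(y,t)$ follows the trajectory under $\pi$. By Appendix A.1, the state then lies in $\mathcal X$ and $\chi(T^j(y))=0$ for all $j\ge N$. Telescoping gives

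$$P(y)-P(T(y))=|y|-T(y)+\lambda\chi(y)\ge|y|.$$

Omit the common term $\|x\|^2$ from the cost in (1). The go input $u=y$ costs

$$y^2+2P(T(y))\le\min\{\Lambda,\ y^2-2|y|+2P(y)\}.$$

A stall input costs at least $u^2+2P(y)$. This is strictly more, because $|y|\le1$ and $u\ne y$. Any other input has $|z^+|>1$ and costs more than $\Lambda$. Every minimizer is thus a go input, and safety follows by induction.

*Size.* Let $\hat T$ be $T$ followed by projection onto $I$. The map $\hat T$ is piecewise affine, because all rounded corners of $T$ take values outside $I$. Projecting the argument onto $I$ changes neither $T$ nor $\chi$, so $\chi\circ T^j=\chi\circ\hat T^j$.

The scalar functions $\hat T^s$ and $\sum_{j<s}\chi\circ\hat T^j$ are continuous and piecewise affine with at most $Cb^s$ breakpoints. One hidden layer of width $Cb^s$ computes both. Stack $D$ such layers, with a constant number of extra neurons per layer to carry $|y|$, $|z|$ and the running sum. The resulting network computes $\tilde V$. ∎

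## Appendix B: Volume of the failing initial states

For $\Sigma_b$, the union of the states (6) has volume $(8\lambda)^{-1}(b/\lambda)^{N-2}|\mathcal T_N|$.

To bound $|\mathcal T_N|$, use the coordinate $\tau=4t-\frac12$, in which the clock reads $\tau^+=\tau+\tau^2$. For $\tau>0$, the derivative satisfies $1+2\tau\le(\tau^+/\tau)^2$, and $1/\tau\le1/\tau^++1$. On $\mathcal T_N$, the derivative of $\phi^{N-1}$ is therefore at most $(\tau_{N-1}/\tau_0)^2\le(1+\frac32N)^2$. Since $\phi^{N-1}(\mathcal T_N)=(\sqrt{15}/8,\frac12]$, we obtain $|\mathcal T_N|\ge1/(CN^2)$.

For $b\in\{N,N+1\}$ we have $(b/\lambda)^{N-2}\ge\exp(-6)$, so the volume is at least $1/(CN^3)$.

Let $\tilde V$ be continuous with $\beta(\tilde V)\le N^q$ for a fixed $q$. For large $N$, Lemma 2 applies with $\lceil\log_b(8\beta)\rceil\le q+2$. The states at which (5) is violated form a measurable set. Integrating over $e$, $t$ and $z$ shows that its volume is at least $1/(C(q+2)N^3)$, and $\tilde V$ fails at each of these states by Lemma 1.
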